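# ALARMS PAY FOR FORGETTING: MINIMAX TRACKING OF FROZEN PREDICTORS AT EVERY POOL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online layer on top of $M$ frozen predictors should match the best of them and track their best time-varying combination. We determine the price of tracking under squared loss when movement is the total change $P$ of the individual weights. With $d=M+1$ and horizon $T$, the drift term is $(dT)^{1/3}P^{2/3}$, without logarithmic factors, up to an explicit pool size. Beyond that size the regret depends on the pool only through a logarithm. Matching lower bounds show that the rates are minimax up to universal constants. One deterministic layer attains them in time nearly linear in $T$, without knowing $P$ or the size of the comparator, and stays within $2\ln(2M)$ of the best raw predictor. Its drift term implies the best known Euclidean one and improves it by up to a factor $d^{1/3}$. The layer inflates the covariance of a least-squares filter whenever a bet on its residuals has won enough to cover the cost.

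## 1 INTRODUCTION

The members of a forecasting pool need not fail together. One model loses an input, another drifts out of calibration, and the best combination changes a few weights at a time. A layer that forgets in every direction at once must then relearn weights that never moved.

We start from the oracle inequality for MELO (Anonymous, 2027, Theorem 1), which aggregates the raw predictors with covariance-inflated least-squares filters. Against a comparator of Euclidean path length $P^{(2)}$, its balanced regret bound has order
$$\sqrt{dTP^{(2)}}+cT+\sqrt{NT\ln(1+T)} .$$
Here $c\ge1$ is the inflation level and $N$ is the number of experts. The last term is also the overhead against the best raw predictor, and the tracking bound assumes that the filter iterates stay bounded. Faster rates are known for other algorithms, but the best of them still charge the movement of one weight as if it were spread over all $d$. Can an efficient layer pay only for the weights that move?

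We show that it can. The layer, PAID (**P**robe-**A**ctivated **I**nflation for **D**rift), follows how each possible change in a weight would appear in the residuals of a filter. It bets on that pattern and forgets in the corresponding direction once the bet has paid.

**Findings.**

- The trade-off in the memory length $h$ becomes $dT/h+\sqrt h\,P$, with universal constants. There is no extra linear term and no assumption on the iterates.
- The safety overhead is $2\ln(2M)$ at every horizon.
- For bounded predictors, the regret is minimax up to universal constants for every $M\ge2$, horizon, path budget and $\ell_1$ radius $R\ge1$.

## 2 RELATED WORK

**Dynamic regret with curved losses.** Discounted least squares gives square-root path-length bounds without boundedness assumptions (Jacobsen & Cutkosky, 2024). Baby & Wang (2021; 2022) obtained the rate $T^{1/3}P^{2/3}$ in $\ell_1$ path length. Their best dimension factors are $d^{1/3}$ for strongly convex losses and $d^3$ for exp-concave ones. Regression losses have rank-one curvature and belong to the second class. Zhang et al. (2026) obtain a factor $d$ under $\ell_1$ diameter and $\ell_\infty$ gradient bounds, the geometry in which we obtain $d^{1/3}$.

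For Euclidean path length, the factor fell from $d$ (Zhang et al., 2025) to $d^{2/3}$ (Wang et al., 2026a;b) and then to $d^{1/3}$ (Li et al., 2026), always up to logarithms. The last result is the closest to ours, and Section 4 compares the two.

**Aggregation on $\ell_1$ balls.** For a fixed comparator, the rate changes form near $d=R\sqrt T$ (Tsybakov, 2003; Gerchinovitz & Yu, 2014). At $P=0$ our bounds have the order of those of Gerchinovitz & Yu; our contribution concerns moving comparators. For moving convex weights, fixed share gives order $\sqrt{T(1+P)\ln(dT)}$ (Cesa-Bianchi et al., 2012).

**Adaptive filtering and betting.** Correlating residuals with the signature of a possible jump, and enlarging the covariance after a detection, goes back to Willsky & Jones (1976). Han & Qu (2026) report that covariance resets triggered by a martingale monitor can diverge on real streams. Moroshko et al. (2015) give worst-case bounds for a fixed inflation.

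We also borrow betting potentials from parameter-free learning (McMahan & Orabona, 2014; Orabona & Pál, 2016), dyadic decompositions from chaining and wavelet forecasters (Gaillard & Gerchinovitz, 2015; Zhang et al., 2023), and dyadic lifetimes from Hazan & Seshadhri (2009). The new step is to let the winnings finance the inflation, while the inflation shrinks the range of the next bet.

## 3 THE LAYER AND ITS PROBES

At round $t\le T$ the learner sees $z_t=(f^{(1)}_t,\dots,f^{(M)}_t,1)\in\mathbb R^d$, predicts $\hat y_t$, and observes $y_t$. The horizon is known. We work on a standardized stream:
$$|y_t|\le1,\qquad \|z_t\|_2^2\le d. \tag{B}$$
The pool is *bounded* if moreover $\|z_t\|_\infty\le1$. Write $\Lambda=\ln(edT)$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$.

**Filters.** An expert has a memory $h\le dT$, which is a power of two, and an initial precision $h_0\in(0,h]$. It starts from $w_1=0$ and $\Sigma=I/h_0$. It runs a family of probes, defined below, which request inflations and place bets. Round $t$ has four steps.

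1. For each $j$ in turn, if $(\Sigma^{-1})_{jj}>2h$, add $e_je_j^\top/h$ to $\Sigma$. Call the result $\Sigma_t^\circ$.
2. Add the inflations requested by the probes. Call the result $\Sigma_t$, and put
$$s_t=1+z_t^\top\Sigma_tz_t,\qquad K_t=\Sigma_tz_t/s_t,\qquad F_t=I-K_tz_t^\top .$$
3. With $b_t$ the sum of the bets, predict $\check y_t=\operatorname{clip}(z_t^\top w_t+\sqrt{s_t}\,b_t)$.
4. Observe $y_t$ and set
$$r_t=\frac{y_t-\check y_t}{\sqrt{s_t}},\qquad w_{t+1}=w_t+K_t(y_t-z_t^\top w_t),\qquad \Sigma\leftarrow(1+1/h)\,\Sigma_t^+,$$
where $\Sigma_t^+=(\Sigma_t^{-1}+z_tz_t^\top)^{-1}$.

**Signatures.** For a coefficient path $a_{1:T}$, put $x_1=a_1$ and
$$x_t=F_{t-1}x_{t-1}+a_t-a_{t-1},\qquad o_t=\frac{z_t^\top x_t}{\sqrt{s_t}},\qquad S(a)=\sum_{t=1}^Tr_to_t. \tag{1}$$
The signature $x_t$ is the coefficient error the filter would make on the outcomes $z_t^\top a_t$. For a given run, the *score* $S(a)$ is linear in $a$. A *jump* is a round with $a_t\ne a_{t-1}$, where $a_0=0$.

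**Bets and alarms.** A probe consists of a path with at most four jumps, a scale $v>0$ and a level $\lambda\ge1$. It is born at its first jump and is live until it retires. While live, it passes through stages $i=0,1,\dots$, with
$$v_i=4^{-i}v,\qquad \lambda_i=\lambda+i,\qquad \eta_i=\sqrt{\lambda_i/v_i}.$$
At a round $t$ of stage $i$, let $X$ be the sum of $r_\tau o_\tau$ over the earlier rounds of the stage. Let $V$ be the sum of $o_\tau^2$ over the stage, up to and including $t$. The probe bets
$$\tfrac12\,e^{-\lambda_i-2\eta_i^2V}\sinh(\eta_iX)\sinh(2\eta_io_t). \tag{2}$$
If $|X+r_to_t|\ge8\sqrt{v_i\lambda_i}$, it raises an *alarm*, and stage $i+1$ starts at the next round.

In a stage $i\ge1$, the probe requests the inflation $4x_tx_t^\top/v_i$ at the first round of the stage and at each later jump within the stage. It requests nothing in stage 0.

**The probe family.** Each coordinate has a clock, $\kappa_j(t)=\sum_{\tau\le t}\max\{1,\lceil z_{\tau j}^2\rceil\}$. Round $t$ owns the integer ticks $J_{tj}=(\kappa_j(t-1),\kappa_j(t)]$. By (B), a round owns at most $2d$ ticks over all coordinates. For a bounded pool, ticks and rounds coincide.

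An interval $I$ of ticks defines the path
$$a^{j,I}_t=\alpha_te_j,\qquad \alpha_t=|I\cap J_{tj}|/|J_{tj}| .$$
This path is additive in $I$ and has at most four jumps. It *settles* at its last jump, when $\alpha_t$ returns to $0$ (finite $I$) or reaches $1$ (infinite $I$). There are three kinds of probe.

| Kind | Path | $v$ | $\lambda$ |
|---|---|---|---|
| Pulse | $a^{j,I}$ with $I=(q\ell,(q+1)\ell]$, integer $q\ge0$, and $\ell\le\min\{h,T\}$ in $\{1,2,4,\dots\}$ | $\ell$ | $3+2\ln(h/\ell)$ |
| Step (only if $h\le T$) | $a^{j,I}$ with $I=(qh,\infty)$, integer $q\ge0$ | $h_0$ if $q=0$, else $2h$ | $1$ |
| Frame | for each $t$ and $j$, one jump at round $t$ to column $j$ of the Cholesky factor of $\Sigma_t$ | $1$ | $1+\ln h$ |

Frames are born after step 2. A frame born at $t$ retires at $t+2^{\nu(t)}$, where $2^{\nu(t)}$ is the largest power of two dividing $t$. A pulse is *short* if $\ell\le h/(d^2\Lambda^3)$, and it then retires when it settles. Other pulses and steps retire $\lceil6h\Lambda\rceil$ rounds after settling. A probe is inactive from its retirement round on.

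**Aggregation.** PAID runs an expert for every $h\in\{1,2,4,\dots\}$ with $h\le dT$, and every $h_0=2^{-g}h$ with $g\in\{0,1,2,4,\dots\}$ and $g\le T$. This gives at most $4\Lambda^2$ experts. Vovk's aggregating algorithm combines them with the clipped raw predictors. Each raw predictor has prior weight $1/(2M)$, and the experts share the other half equally.

## 4 GUARANTEES FOR THE LAYER

Let $L_T$ denote cumulative squared loss, with $L_T(u)=\sum_t(z_t^\top u_t-y_t)^2$ for a path $u$. Define
$$P^{(p)}(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|_p,\qquad \mathcal U(R,P)=\Big\{u:\ \max_t\|u_t\|_1\le R,\ P^{(1)}(u)\le P\Big\}.$$
The radius $R=1$ already admits time-varying convex combinations of the pool. The size of the pool relative to the data is measured by
$$\chi=\frac{d^2(R+P)}{R^3T}.$$

**Theorem 1 (PAID oracle inequality).** *There is a universal constant $C$ such that, on every stream satisfying (B), simultaneously for all $R\ge1$, $P\ge0$ and $u\in\mathcal U(R,P)$,*
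$$L_T(\hat y)\le\min_{j\le M}L_T(f^{(j)})+2\ln(2M), \tag{safety}$$
$$L_T(\hat y)\le L_T(u)+C\Big[d\ln\Big(e+\frac{R^2T}{d^2}\Big)+(dT)^{1/3}P^{2/3}\Big]. \tag{tracking}$$
*The tracking bound needs the radius constraint only at $t=1$. If the pool is bounded and $\chi\ge1$, then also*
$$L_T(\hat y)\le L_T(u)+C\sqrt{RT(R+P)\ln(e\chi)}. \tag{large pool}$$
*The layer uses $O(Td^4\Lambda^6)$ real arithmetic operations and elementary function evaluations.*

Earlier bounds are usually stated for $\|z_t\|_2\le B_z$. The tracking proof does not use the constant coordinate, so we may feed the experts $\sqrt d\,z_t/B_z$. For every path $u$, this gives
$$L_T(\hat y)-L_T(u)\le C\Big[d\ln\Big(e+\frac{T(1+B_z^2\|u_1\|_2^2)}{d^2}\Big)+(B_z^2T)^{1/3}P^{(1)}(u)^{2/3}\Big].$$
For $B_z=1$ and comparators in the Euclidean unit ball, the drift terms compare as follows.

| Result | Drift term |
|---|---|
| MELO, assuming bounded iterates | $\sqrt{dTP^{(2)}}+cT$ |
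| Zhang et al. (2025) | $d\,T^{1/3}(P^{(2)})^{2/3}\ln T$ |
| Wang et al. (2026a) | $d^{2/3}T^{1/3}(P^{(2)})^{2/3}\ln^{4/3}T$ |
| Li et al. (2026) | $d^{1/3}T^{1/3}(P^{(2)})^{2/3}\ln^{4/3}T$ |
| **Theorem 1** | $T^{1/3}(P^{(1)})^{2/3}$ |

Since $P^{(1)}\le\sqrt d\,P^{(2)}$, the last row implies the one above it and removes its logarithm. If at most $k$ weights change per round, it gains a further factor $(d/k)^{1/3}$, even when the moving weights differ from round to round. No bound in $P^{(2)}$ alone can show this gain, because Li et al. prove that their factor $d^{1/3}$ is necessary.

The comparison concerns squared loss and this drift term. The learner of Li et al. is also proper, covers general exp-concave losses, and has a $\sqrt{T(1+P^{(2)})}$ branch for large Euclidean budgets.

For bounded pools, Theorem 1 can be improved only in its constant. Put
$$\psi=\begin{cases}d\ln(e+R^2T/d^2)+(dT)^{1/3}P^{2/3},&\chi<1,\\[2pt] \sqrt{RT(R+P)\ln(e\chi)},&\chi\ge1.\end{cases}$$

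**Theorem 2 (Matching lower bound).** *There is a universal $c_0>0$ with the following property. For all $M\ge2$, $T\ge1$, $R\ge1$, $P\ge0$ and every forecaster, possibly randomized, some stream with a bounded pool satisfies*
$$\mathbb E\,L_T(\hat y)-\min_{u\in\mathcal U(R,P)}L_T(u)\ge c_0\min\{T,\psi\}.$$

The regret of PAID never exceeds $4T$. Hence the minimax regret has order $\min\{T,\psi\}$, and PAID attains it for all $(R,P)$ at once.

## 5 WHY ALARMS SUFFICE

This section is a guide to the proofs in Appendix A.

**The comparator enters through one linear functional.** Whatever inflations are applied, the regret of an expert is at most a log-determinant cost, minus twice the winnings, plus $2S(u)$. A path is a sum of single-weight jumps. It therefore suffices to keep the score of every unit jump of order $\sqrt h$.

**Bets and inflations complete each other.** A bet turns a large score into winnings but does not stop the score from growing. An inflation limits further growth but has a log-determinant cost. In our scheme, an alarm certifies winnings exponential in $\lambda_i$, while the inflations that follow cost $O(\lambda_i)$. They divide the energy budget of the signature by four. The thresholds are then summable, so a score stays bounded however many alarms occur.

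**No union bound over time is needed.** A jump at an arbitrary round is a step on the grid of spacing $h$, plus at most one pulse of each dyadic length. The pulse scores decay geometrically with the scale. Frames serve only to retire short pulses early, which keeps the running time nearly linear.

## 6 CONCLUSION

Covariance inflation financed by bets gives a safety overhead independent of the horizon and minimax tracking at every pool size.

The guarantees are for a new layer and do not apply to MELO as deployed. PAID needs the horizon and the bounds in (B), and its predictions are not affine in $z_t$. Its constants are large and we have not tested it on data. Whether the same regret is possible at a cost near $d^2$ per round remains open.

## A PROOFS FOR THE ORACLE INEQUALITY

### A.1 NOTATION

Until Appendix A.8 we fix one expert and one run, so the matrices $\Sigma_t$ are fixed. Write $\|x\|_A^2=x^\top Ax$, and let
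$$|x|_t=\|x\|_{\Sigma_t^{-1}},\qquad |x|_t^\circ=\|x\|_{(\Sigma_t^\circ)^{-1}}.$$
Then $|x|_t\le|x|_t^\circ$. Also $|r_t|\le2$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

We use three standard facts about $\Sigma\succ0$:

- Adding $xx^\top/\beta$ raises $\ln\det\Sigma$ by $\ln(1+x^\top\Sigma^{-1}x/\beta)$.
- After this addition, $x^\top\Sigma^{-1}x\le\beta$.
- Any inflation decreases $\Sigma^{-1}$ in the semidefinite order.

In particular, step 1 ensures $|e_j|_t^\circ\le\sqrt{2h}$ for every $j$.

For $f\in\mathbb R^T$, define
$$m_1=0,\qquad m_{t+1}=m_t+K_t(f_t-z_t^\top m_t),\qquad (Wf)_t=(f_t-z_t^\top m_t)/\sqrt{s_t}.$$
The map $W$ is linear. For $f=y$ we have $m_t=w_t$. For $f_t=z_t^\top a_t$, induction gives $x_t=a_t-m_t$ and $o=Wf$, in the notation of (1).

### A.2 A ONE-STEP ENERGY IDENTITY

**Lemma A.1 (Contraction).** *For every $f\in\mathbb R^T$ and $t\le T$,*
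$$\|Wf\|_2\le\|f\|_2,\qquad |m_t|_t\le\|f\|_2. \tag{3}$$
*For every $x\in\mathbb R^d$ and every $\Sigma\succeq(1+1/h)\Sigma_t^+$, in particular for $\Sigma_{t+1}^\circ$ and $\Sigma_{t+1}$,*
$$(1+1/h)\|F_tx\|_{\Sigma^{-1}}^2+(z_t^\top x)^2/s_t\le|x|_t^2. \tag{4}$$

*Proof.* Let $m\in\mathbb R^d$, $\phi\in\mathbb R$ and $m'=m+K_t(\phi-z_t^\top m)$. Completing the square in $a$ gives
$$|a-m|_t^2+(\phi-z_t^\top a)^2=\|a-m'\|^2_{(\Sigma_t^+)^{-1}}+(\phi-z_t^\top m)^2/s_t .$$
For (3), take $(a,m,\phi)=(0,m_t,f_t)$ and telescope, using $\Sigma_{t+1}\succeq\Sigma_t^+$. For (4), take $(a,m,\phi)=(x,0,z_t^\top x)$. □

By (4), the sum of $o_\tau^2$ from round $t$ until just before the next jump is at most $|x_t|_t^2$.

**Lemma A.2 (Regret decomposition).** *Let $G=\sum_tr_tb_t$ be the total winnings. Then $G\le T/2$, and for every path $u$,*
$$L_T(\check y)-L_T(u)\le4\sum_t\ln s_t-2G+2S(u).$$

*Proof.* Put $\hat b_t=(\check y_t-z_t^\top w_t)/\sqrt{s_t}$, so that $Wy=r+\hat b$. For $|y|\le1$ and any real $\xi$, we have $(y-\operatorname{clip}\xi)(\operatorname{clip}\xi-\xi)\ge0$. Hence $r_t\hat b_t\ge r_tb_t$.

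With $f_t=z_t^\top u_t$, (3) gives
$$L_T(u)\ge\|r+\hat b-Wf\|_2^2\ge\|r\|_2^2+2\langle r,\hat b-Wf\rangle\ge\|r\|_2^2+2G-2S(u).$$
The case $u=0$ shows $2G\le T$. Finally,
$$L_T(\check y)-\|r\|_2^2=\sum_t(y_t-\check y_t)^2(1-1/s_t)\le4\sum_t\ln s_t .\qquad\square$$

### A.3 THE SIZE OF A PROBE

**Lemma A.3.** *Every probe has the following properties.*

1. *$\sum_to_t^2\le v$.*
2. *$|x_t|_t^2\le ve^\lambda$ at every round, and $(|x_t|_t^\circ)^2\le ve^\lambda$ at every round after its birth.*
3. *The sum of $o_t^2$ over stage $i$ is at most $v_i$.*

*A pulse has $|x_t|_t^2\le v$ when it settles. Moreover, $Q:=\sum e^{-\lambda}\le2dT/h$, where the sum is over all probes born by round $T$.*

*Proof.* We first check properties 1 and 2 for each kind of probe. For a path $\alpha_te_j$, (1) and (4) give $|x_t|_t^\circ\le|x_{t-1}|_{t-1}+\sqrt{2h}\,|\alpha_t-\alpha_{t-1}|$, where the first term is absent at $t=1$.

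For a pulse, $\alpha$ has total variation at most 2, so $(|x_t|_t^\circ)^2\le8h\le e^3h^2/\ell=ve^\lambda$. Its input has energy
$$\sum_t\alpha_t^2z_{tj}^2\le\sum_t\alpha_t|J_{tj}|\le\ell .$$
Thus (3) gives property 1. It also gives the claim at settling, where $x_t=-m_t$.

For a step with $q\ge1$, the total variation is at most 1, so $(|x_t|_t^\circ)^2\le2h=v$. By (4), the output generated by a single jump $e_j$ has Euclidean norm at most $\sqrt{2h}$. Linearity and the triangle inequality give property 1.

A step with $q=0$ or a frame has a single jump, at which $|x_t|_t^2\le v$. Both properties follow from (4).

For $i=0$, property 3 follows from property 1. The first jump lies in stage 0, so a stage $i\ge1$ contains at most four inflations requested by this probe. Each gives $|x_t|_t^2\le v_i/4$, and no jump occurs in the stage before the next one. Applying (4) to these at most four stretches proves property 3.

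It remains to count probes. For $\ell\le T$, at most $d+2dT/\ell\le3dT/\ell$ pulses of length $\ell$ are born. Likewise, there are at most $3dT/h$ steps, and there are $dT$ frames. Therefore
$$Q\le\sum_\ell\frac{3dT}{\ell}\cdot\frac{\ell^2}{e^3h^2}+\frac{3dT}{eh}+\frac{dT}{eh}\le\Big(\frac6{e^3}+\frac4e\Big)\frac{dT}h\le\frac{2dT}h.\qquad\square$$

### A.4 WHAT AN ALARM EARNS

Give an alarm that ends stage $i$ of a probe the weight $\lambda_{i+1}$. Let $A$ be the total weight of all alarms.

**Lemma A.4 (Winnings and live scores).** *We have $G\ge16A-2Q$. For each probe, the sum of $r_to_t$ over its live rounds has absolute value at most $40\sqrt{v\lambda}$.*

*Proof.* Fix a stage $i$ and write $\eta=\eta_i$. Convexity in $r\in[-2,2]$ and the inequality $\cosh\xi\le e^{\xi^2/2}$ give
$$\cosh(\eta X+\eta ro)\le e^{2\eta^2o^2}\cosh(\eta X)+\tfrac r2\sinh(\eta X)\sinh(2\eta o).$$
Consider the potential
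$$\Phi=\exp\Big(-\lambda_i-2\eta^2\sum o_\tau^2\Big)\cosh\Big(\eta\sum r_\tau o_\tau\Big),$$
with sums over the completed rounds of the stage. By the inequality above, $\Phi$ increases in round $t$ by at most $r_t$ times the bet (2). The stage therefore wins at least $\Phi_{\rm end}-e^{-\lambda_i}$.

We always have $\Phi_{\rm end}\ge0$. If the stage ends in an alarm, Lemma A.3(3) gives
$$\Phi_{\rm end}\ge\tfrac12e^{-3\lambda_i+8\lambda_i}\ge32\lambda_i\ge16\lambda_{i+1}.$$
Summing over stages and probes, with $\sum_ie^{-\lambda_i}\le2e^{-\lambda}$, proves the first claim.

Before the last round of a stage, its running sum is below $8\sqrt{v_i\lambda_i}$ in absolute value. The last round adds at most $2\sqrt{v_i}$. Since $\sqrt{\lambda_i}\le(1+i)\sqrt\lambda$, the total over all stages is at most
$$10\sqrt{v\lambda}\sum_{i\ge0}(1+i)2^{-i}=40\sqrt{v\lambda}.\qquad\square$$

### A.5 A LOG-DETERMINANT INEQUALITY WITH ALARMS

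**Lemma A.5.** $\displaystyle\sum_t\ln s_t\le d\ln(1+T/h_0)+3dT/h+8A$.

*Proof.* We follow $\ln\det\Sigma$, which starts at $-d\ln h_0$. The final precision is at most $h_0I+\sum_tz_tz_t^\top$, whose trace is at most $d(h_0+T)$. The final value of $\ln\det\Sigma$ is therefore at least $-d\ln(h_0+T)$.

Passing from $\Sigma_t$ to $\Sigma_t^+$ lowers $\ln\det\Sigma$ by $\ln s_t$. Three operations raise it.

*Forgetting.* The factor $1+1/h$ contributes at most $dT/h$ in total.

*Step 1.* Suppose coordinate $j$ is inflated when $\xi=(\Sigma^{-1})_{jj}>2h$. The increase is $\ln(1+\xi/h)\le2(\xi-h)/h$. This diagonal entry is at most $h$ initially and after each such inflation. It can grow only in step 4, by at most $z_{tj}^2$. The values $\xi-h$ for coordinate $j$ thus sum to at most $\sum_tz_{tj}^2$. Over all coordinates, the contribution is at most $2dT/h$.

*Step 2.* Apply the inflations one at a time. The current matrix dominates $\Sigma_t^\circ$. By Lemma A.3(2), an inflation in stage $i\ge1$ contributes at most
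$$\ln(1+4^{i+1}e^\lambda)\le2(\lambda+i)=2\lambda_i .$$
The stage has at most four inflations and was opened by an alarm of weight $\lambda_i$. The total contribution is at most $8A$. □

When Lemmas A.4 and A.5 are substituted into Lemma A.2, the terms in $A$ cancel. Using $Q\le2dT/h$, we obtain, for every path $u$,
$$L_T(\check y)-L_T(u)\le4d\ln(1+T/h_0)+20\,dT/h+2S(u). \tag{5}$$

### A.6 SCORES AFTER RETIREMENT

Let $\Gamma_t$ be the largest absolute score of a path whose only jump is a vector $x$ at round $t$ with $|x|_t\le1$. Put $\Gamma_t=0$ for $t>T$. If a probe has no jump after round $t$, then rounds $t,\dots,T$ contribute at most $\Gamma_t|x_t|_t$ to the absolute value of its score.

**Lemma A.6.** $\Gamma_t\le\min\{2\sqrt T,\ 80\sqrt d\,\Lambda^{3/2}\}$.

*Proof.* The first bound follows from Cauchy–Schwarz and (4).

For the second, write $x=U\beta$, where $UU^\top=\Sigma_t$ is the Cholesky factorization. Then $\|\beta\|_2\le1$, so $\|\beta\|_1\le\sqrt d$. Let $t'=t+2^{\nu(t)}$.

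Before round $t'$, the score is the $\beta$-combination of the live scores of the frames born at $t$. Their level is at most $\Lambda$, so Lemma A.4 bounds this part by $40\sqrt{d\Lambda}$. If $t'\le T$, the signature at $t'$ has norm at most 1 by (4). Hence
$$\Gamma_t\le40\sqrt{d\Lambda}+\Gamma_{t'} .$$
Since $\nu(t')>\nu(t)$, this recursion passes $T$ within $1+\log_2T\le2\Lambda$ steps. □

**Lemma A.7 (Scores of intervals).** *Every step probe has $|S|\le42\sqrt v$. Let $\ell\in\{1,2,4,\dots\}$ satisfy $h/d\le\ell\le\min\{h,T\}$. If $I=(p,p']$ is an interval of at most $\ell$ ticks and $\ell$ divides $p'$, then for every $j$,*
$$|S(a^{j,I})|\lesssim\sqrt{\ell\ln(eh/\ell)} .$$

*Proof.* A probe that is never born has score zero. One that has not retired by round $T$ is covered by Lemma A.4.

Consider a retired step, or a retired pulse that is not short. When it settles, $|x_t|_t^2\le ve^\lambda\le ve^{3\Lambda}$. By (4) and $(1+1/h)^h\ge2$, its squared norm at retirement is at most $ve^{3\Lambda}2^{-6\Lambda}\le v/T$. Lemma A.6 bounds the remaining score by $2\sqrt v$. Thus $|S|\le42\sqrt{v\lambda}$.

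A short pulse retires with $|x_t|_t^2\le v$. Its absolute score is at most $40\sqrt{v\lambda}+80\sqrt{vd\Lambda^3}$.

The binary expansion of $p'-p$ partitions $I$, from right to left, into dyadic intervals of distinct lengths at most $\ell$. The short ones have length at most $h/(d^2\Lambda^3)$. By linearity and summation of a geometric series,
$$|S(a^{j,I})|\le42\sum_{k\ge0}\sqrt{2^{-k}\ell\,\big(3+2\ln(2^kh/\ell)\big)}+320\sqrt{h/d}.$$
The sum is $O(\sqrt{\ell\ln(eh/\ell)})$, and $h/d\le\ell$. □

### A.7 DYNAMIC REGRET OF ONE EXPERT

**Theorem A.8.** *Let $u$ be any path and put $P=P^{(1)}(u)$.*

*(a) If $h\le T$, then*
$$L_T(\check y)-L_T(u)\lesssim d\ln\frac h{h_0}+\sqrt{h_0}\,\|u_1\|_1+\frac{dT}h+\sqrt h\,P .$$

*(b) Suppose that the pool is bounded, $h_0=h$ and $\max_t\|u_t\|_1\le R$. Then for every $\ell$ as in Lemma A.7,*
$$L_T(\check y)-L_T(u)\lesssim\frac{dT}h+\Big(\frac{RT}\ell+P\Big)\sqrt{\ell\ln(eh/\ell)} .$$

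*Proof.* We have $\ln(1+T/h_0)\le\ln(h/h_0)+T/h$. By (5), it remains to bound $S(u)$.

(a) Decompose the path as
$$u=\sum_ju_{1j}\,a^{j,(0,\infty)}+\sum_{t\ge2}\sum_j(u_{tj}-u_{t-1,j})\,a^{j,(\kappa_j(t-1),\infty)} .$$
Each path in the first sum is a step probe, with absolute score at most $42\sqrt{h_0}$.

For $p\ge1$, let $p'$ be the least multiple of $h$ with $p'\ge p$. Split $(p,\infty)$ into $(p,p']$ and $(p',\infty)$. Lemma A.7 with $\ell=h$ bounds both scores by $O(\sqrt h)$. Hence $|S(u)|\lesssim\sqrt{h_0}\|u_1\|_1+\sqrt h\,P$.

(b) Here ticks are rounds. Cut the horizon into $\lceil T/\ell\rceil\le2T/\ell$ blocks $(p'-\ell,p']$. The restriction of $u$ to a block is a combination of the paths $a^{j,(t-1,p']}$, with $t$ in the block. The coefficient is $u_{tj}$ at the first round of the block and $u_{tj}-u_{t-1,j}$ at later rounds. Over all blocks, the absolute coefficients sum to at most $2RT/\ell+P$. Lemma A.7 completes the proof. □

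### A.8 FROM ONE EXPERT TO THE AGGREGATE

We use the following result of Vovk (2001). Suppose that outcomes and candidate predictions lie in $[-1,1]$. The aggregating algorithm with prior $\pi$ and learning rate $1/2$ predicts in $[-1,1]$, and its cumulative squared loss exceeds that of candidate $k$ by at most $2\ln(1/\pi_k)$. Its cost per round is linear in the number of candidates.

**Safety.** Clipping a raw predictor cannot increase its loss, so the safety bound follows at once.

For the other two bounds, the overhead against any expert is at most $\Delta=2\ln(8\Lambda^2)\lesssim\sqrt\Lambda$. The regret is also always at most $4T$.

**Tracking.** Put $E=\ln(e+R^2T/d^2)$. Since $\Lambda\le1+3\ln d+E$, we have $\Delta\lesssim dE$.

If $P>dT$, the claim follows from the bound $4T$. Otherwise let $h$ be the largest power of two not exceeding $\min\{T,(dT/P)^{2/3}\}$, where the second entry is infinite at $P=0$. Then
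$$dT/h+\sqrt h\,P\lesssim d+(dT)^{1/3}P^{2/3}.$$

Let $g$ be the least element of $\{0,1,2,4,\dots\}$ with $2^{-g}h\le d^2/R^2$. Then $g\le3E$. If $g>T$, the claim again follows from the bound $4T$. Otherwise $h_0=2^{-g}h$ is on the grid, and
$$d\ln(h/h_0)+\sqrt{h_0}\,R\le3dE+d .$$
Theorem A.8(a) gives the tracking bound. Only $\|u_1\|_1\le R$ was used.

**Large pool.** Put $Y=R\sqrt T\ge1$. From $\chi\ge d^2/Y^2$ and $T\le Y^2$ we get $\Lambda\le\ln(e\chi)+3\ln Y$. Hence $\Delta\lesssim Y\sqrt{\ln(e\chi)}$, which is within the claimed bound.

Let $n=RT/(R+P)\le T$, so that $\sqrt\chi=d/(R\sqrt n)$. If $n<1$, then $RT(R+P)>T^2$ and the bound $4T$ suffices.

Otherwise $1\le\sqrt\chi\le d$. Let $\ell$ be the largest power of two not exceeding $n$. Let $h=h_0$ be the largest power of two not exceeding $\ell\sqrt\chi$. Then $\ell\le h\le d\ell\le dT$, so Theorem A.8(b) applies. Its terms satisfy
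$$\frac{dT}h\le\frac{4RT}{\sqrt n},\qquad \Big(\frac{RT}\ell+P\Big)\sqrt{\ell\ln(eh/\ell)}\le3(R+P)\sqrt{n\ln(e\chi)}.$$
Both $RT/\sqrt n$ and $(R+P)\sqrt n$ equal $\sqrt{RT(R+P)}$, which proves the claim.

### A.9 RUNNING TIME

We count the live probes of one expert at one round.

- At most $d$ frames are live for each value of $\nu$, giving $O(d\Lambda)$.
- A live short pulse meets the ticks of the current round, giving $O(d\Lambda)$ over all lengths.
- Any other live pulse meets the ticks of the last $O(h\Lambda)$ rounds. There are $O(d+dh\Lambda/\ell)$ such pulses of length $\ell$. Summing over $\ell>h/(d^2\Lambda^3)$ gives $O(d^3\Lambda^4)$.
- A live step was born in the last $O(h\Lambda)$ rounds, giving $O(d\Lambda)$.

Each live probe costs $O(d)$ operations per round. We maintain $\Sigma$ and $\Sigma^{-1}$ by rank-one updates, so step 1 and the Cholesky factorization cost $O(d^3)$ per round.

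By Lemmas A.2–A.4, $16A\le T/2+4dT/h$. There are therefore $O(dT)$ probe inflations in total, each costing $O(d^2)$.

One expert thus costs $O(Td^4\Lambda^4)$, and there are at most $4\Lambda^2$ experts. This completes the proof of Theorem 1. □

## B PROOF OF THE LOWER BOUND

The argument combines standard devices: random signs on independent blocks, binary search, and the van Trees inequality, which Gaillard et al. (2019) also use for regression lower bounds.

It suffices to construct random streams on which every forecaster has large expected regret. All comparators below have zero intercept. Unused base predictions are set to zero, and unused rounds have zero base predictions and zero outcome.

### B.1 ONE BLOCK

**Lemma B.1.** *Let $1\le k\le n$ be integers with $2^{k-1}\le M$, and let $\rho>0$. There is a random stream of $n$ rounds, with a bounded pool, on which the expected regret against the best fixed $u$ with $\|u\|_1\le\rho$ is*
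$$\gtrsim\min\{n,\ Mk2^{-k},\ \rho\sqrt{nk}\}. \tag{6}$$
*If $\rho\ge1$ and $\xi:=d/(\rho\sqrt n)\ge1/2$, then for a suitable $k$ it is*
$$\gtrsim\min\{n,\ \rho\sqrt{n\ln(e+\xi)}\}. \tag{7}$$

*Proof.* Let the outcomes be independent uniform signs, so that any forecaster has expected loss at least $n$. Let $m$ be the largest power of two not exceeding $n/k$, and put $p=\min\{m,\lfloor M2^{1-k}\rfloor\}$.

For $i\le p$ and $l\le k$, let $g_{il}\in\mathbb R^n$ equal row $i$ of an $m\times m$ Hadamard matrix on the $l$-th group of $m$ rounds, and zero elsewhere. These vectors are orthogonal. The base prediction sequences are $\sum_l\sigma_lg_{il}$, for $i\le p$ and $\sigma\in\{\pm1\}^k$ with $\sigma_1=1$. There are at most $M$ of them, and their entries lie in $[-1,1]$.

Put $\delta=\min\{\rho/p,\ m^{-1/2}\}$ and $\operatorname{sign}(0)=1$. The sequence $\delta\sum_{i,l}\operatorname{sign}(\langle y,g_{il}\rangle)\,g_{il}$ is realized by a vector $u$ with $\|u\|_1=p\delta\le\rho$. Khinchin's inequality gives $\mathbb E|\langle y,g_{il}\rangle|\ge\sqrt{m/2}$ (Szarek, 1976). The expected loss of $u$ is therefore at most
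$$n-\sqrt2\,\delta pk\sqrt m+\delta^2pkm\le n-(\sqrt2-1)\min\{\rho k\sqrt m,\ pk\}.$$
Since $km\ge n/2$ and $p\ge\min\{m,M2^{-k}\}$, this proves (6).

For (7), take $k=\min\{n,\max\{1,\lfloor\log_2\xi\rfloor\}\}$. Since $\xi\le d$, we have $2^{k-1}\le M$. Since $2^k\le4\xi$, we have $M2^{-k}\ge\rho\sqrt n/8$. Thus (6) is $\gtrsim\min\{n,\rho\sqrt{nk}\}$. If $k=n$, this minimum is $n$. Otherwise $k\gtrsim\ln(e+\xi)$. □

For $B\le T$, we can concatenate $B$ independent blocks of length $n=\lfloor T/B\rfloor\ge T/(2B)$. Their expected regrets add, and the resulting comparator has path length at most $2\rho(B-1)$.

### B.2 LARGE POOLS

Let $\chi\ge1$. Take $\rho=R$ and $B=\min\{T,1+\lfloor P/(2R)\rfloor\}$. The comparator then lies in $\mathcal U(R,P)$.

If $B=T$, (6) with $n=k=1$ gives regret $\gtrsim T$.

Otherwise $B\ge(R+P)/(3R)$, so $\xi^2\ge\chi/3$. Summing (7) over the blocks gives regret
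$$\gtrsim\min\{T,\ R\sqrt{TB\ln(e\chi)}\}\gtrsim\min\{T,\psi\}.$$

### B.3 SMALL POOLS

Let $\chi<1$. It suffices to prove a lower bound for each of the two terms of $\psi$, truncated at $T$.

**The drift term.** Put $B_*=(P^2T/d^2)^{1/3}$, so that the drift term equals $dB_*$. If $B_*\le1$, the static term dominates it.

Otherwise take $B=\min\{T,\lfloor B_*\rfloor\}$ and
$$\rho=\frac P{2B_*}=\frac12\Big(\frac{Pd^2}T\Big)^{1/3}\le R .$$
The comparator lies in $\mathcal U(R,P)$, and $\rho^2n\ge d^2/8$. By (6) with $k=1$, each block contributes $\gtrsim\min\{n,d\}$. The total is $\gtrsim\min\{T,dB_*\}$.

**The static term.** Put $X=R^2T/d^2$, which exceeds 1 because $\chi<1$. If $T<d$, a single block with $k=1$ and $\rho=R$ gives regret $\gtrsim T$. Assume now that $T\ge d$.

Let $m\ge2$ be the largest power of two not exceeding $M$, so that $m\ge d/2$. Let $H_1,\dots,H_m$ be the rows of a Hadamard matrix. Put $\rho=R/\sqrt m$ and $n=\lfloor T/m\rfloor$, so that $n\rho^2\ge X/2$. For $\theta\in[-\rho,\rho]^m$, the vector $u=m^{-1}\sum_i\theta_iH_i$ satisfies
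$$H_i^\top u=\theta_i,\qquad \|u\|_1\le\sqrt m\,\|u\|_2\le R .$$
We use two streams.

*First stream.* Let $a=\min\{\rho,1/2\}$. Draw the $\theta_i$ independently from the density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$. Present each $H_i$ as the vector of base predictions $n$ times, with conditionally independent sign outcomes of mean $\theta_i$. The expected regret of such a round is $\mathbb E(\hat y_t-\theta_i)^2$.

The van Trees inequality (Gill & Levit, 1995) bounds this mean squared error below by the reciprocal of the prior information plus the expected Fisher information of the data. Here the prior information is $\pi^2/a^2$, and each earlier observation of direction $i$ contributes $1/(1-\theta_i^2)\le4/3$. The regret is thus at least
$$m\sum_{t=0}^{n-1}\frac1{\pi^2/a^2+4t/3}\gtrsim m\ln(1+na^2).$$
If $\rho\le2$, then $a\ge\rho/4$ and this is $\gtrsim d\ln(e+X)$, as required. If $\rho>2$, it is $\gtrsim m\ln(1+n)$, and we also use the second stream.

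*Second stream.* Group the rows into $m/2$ pairs and treat the pairs independently. For the pair $(H_1,H_2)$, draw independent uniform signs $\sigma_1,\sigma_2,\dots$. Put $\vartheta_i=\sum_{l\le i}\sigma_l2^{-l}$ and $(\theta_1,\theta_2)=(\rho\vartheta_\infty,\rho)$.

For $i\le\min\{n,\lfloor\log_2\rho\rfloor\}$, present the base predictions
$$2^{i-1}\rho^{-1}(H_1-\vartheta_{i-1}H_2)\in[-1,1]^m$$
and the outcome $\sigma_i$. The forecaster has expected loss at least 1. The comparator predicts $2^{i-1}(\vartheta_\infty-\vartheta_{i-1})$, which is $\sigma_i/2$ plus an independent uniform variable on $[-1/2,1/2]$. Its expected loss is $1/3$. The regret is therefore $\gtrsim m\min\{n,\ln\rho\}$.

For $\rho>2$, the larger of the two bounds is
$$\gtrsim m\min\{n,\ \ln((1+n)\rho^2)\}\gtrsim\min\{T,\ d\ln(e+X)\}.$$
This proves Theorem 2. □
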